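# A Sharp Recovery Criterion for Two-Stage Weighted Block ℓ₁-Minimization With Reused Gaussian Pilots

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two-stage weighted block ℓ₁-minimization estimates the supports of multi-user massive MIMO channels by one convex program and then solves a weighted program on the same measurements. The weights depend on the pilot matrix, so the known sharp analyses of weighted recovery do not apply. We determine when this scheme, including majority voting and three-level weights, recovers the channels exactly. We assume noiseless measurements, one real or complex Gaussian pilot matrix, fixed numbers of users and receive antennas, and i.i.d. channel rows with independent uniform directions. The pilot length and the sparsity grow in proportion to the array size. Apart from a boundary case, success and failure are decided by a variational formula in three scalars, two of which account for the reuse of the measurements. It follows that two stages beat the one-stage threshold by a margin independent of the amplitude distribution, even for constant amplitudes. For continuous amplitude distributions and vanishing sparsity ratio, the criterion has a closed form. In that limit, reuse carries a first-order cost, and for Rayleigh fading with many users three weight levels are strictly better than two.

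**Index Terms**—Block sparsity, channel estimation, compressive sensing, massive MIMO, phase transition, reweighted ℓ₁-minimization.

## I. INTRODUCTION

### A. Background

In frequency division duplexing massive MIMO, users can return their pilot observations to the base station, which recovers the sparse downlink channels [2]. Tseng, Wu and Lee [1] proposed a two-stage decoder for this protocol. Block ℓ₁-minimization gives a support estimate for each user, a vote estimates the common support, and a second program uses these sets through three weight levels.

Their analysis extends that of [3] and rests on the restricted isometry property. It takes the accuracy $\alpha$ of the first stage as given, guarantees a gain only for $\alpha>1/2$, and recommends equal weights on the two estimated sets. Their simulations sometimes favor unequal weights, and they leave open the problem of predicting the actual performance.

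The question is also open for a single real vector, where reweighting and support detection are standard methods [4], [5]. Sharp thresholds are known for one program [7]–[9], and for weights independent of the sensing matrix [10], [11]. The closest result on weights computed from the same measurements is due to Khajehnejad, Xu, Avestimehr and Hassibi [6]. They prove a strict improvement when the amplitude density has a nonzero derivative of finite order at the origin. They do not find the new threshold, and their analysis predicts no improvement for constant amplitudes.

There are two obstacles. The false alarms of the first stage are columns selected for their correlation with the data. In addition, the effective sensing matrix $X\otimes I_N$ does not have independent entries.

### B. Paper Contribution

All results concern the noiseless Gaussian model of Section II.

1. We give a quantity $D_i$ such that the scheme recovers user $i$ exactly when the pilot ratio exceeds $D_i$, and leaves a nonvanishing error when the ratio is below $D_i$ (Theorem 4.2). The accuracy $\alpha$ is computed along the way. The real scalar case without voting is the algorithm of [6].
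2. We show that two stages improve on the one-stage threshold uniformly over amplitude distributions (Theorem 4.3).
3. For very sparse channels with continuous amplitudes, we reduce the criterion to a closed form (Theorem 4.4). It shows that treating the weights as independent of the pilots gives the wrong leading constant, that $\alpha>1/2$ is unnecessary, and that unequal weights can succeed where equal weights fail (Corollary 4.5 and Section V).

The proofs use Bolthausen's conditioning method [12], message passing as a device for studying convex programs [13], and the divergence-free iterations of [14], [15]. A related iteration is applied to one-stage basis pursuit in [17]. Pairs of estimators that share a real Gaussian design are studied in [16]. The additional steps here are a coupled construction of certificates for both stages and a dimension count that identifies the first-stage minimizer.

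Sections II and III describe the model and the scheme. Section IV states the results, Section V gives an example, and Section VI concludes. Proofs are in the Appendix.

## II. SYSTEM MODEL AND BASIC ASSUMPTIONS

### A. Channel Model

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. There are $M$ transmit antennas, $T$ pilot symbols, and $K$ users with $N$ antennas each. In the angular domain, the base station observes

$$Y_i=XH_i,\qquad X\in\mathbb F^{T\times M},\quad H_i\in\mathbb F^{M\times N},\quad 1\le i\le K. \tag{2.1}$$

The rows of $H_i$ are its blocks.

*Assumption I:* The entries of $X$ are i.i.d. centered Gaussian with variance $1/M$, circular if $\mathbb F=\mathbb C$, and independent of the channels. The numbers $K,N$ are fixed, $M\to\infty$, and $T/M\to\delta\in(0,1)$.

*Assumption II:* The rows of $(H_1,\dots,H_K)$ are i.i.d. copies of $(h_1,\dots,h_K)$, where $h_i=a_iu_i$. The $u_i$ are independent and uniform on the unit sphere of $\mathbb F^N$. They are independent of the amplitudes $a_i\ge0$, whose joint law is arbitrary with finite second moments.

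*Assumption III:* $\Pr(a_i>0)=\varepsilon\in(0,\delta)$ for every $i$.

Rayleigh fading on partly common supports is included. The results depend on $X$ only through its kernel, so they also hold for Haar-distributed orthonormal pilots.

### B. Notation

We identify $\mathbb F^N$ with $\mathbb R^d$, where $d=N$ or $2N$, and write $|x|$ and $x\cdot y$ for the real norm and inner product. For random rows, $\langle x,y\rangle=\mathbb E[x\cdot y]$ and $\|x\|^2=\langle x,x\rangle$. A *standard Gaussian row* has law $\mathcal N(0,I_d/d)$.

The closed unit ball is $\mathbb B$, and $\Pi$ is the projection onto it. The subdifferential of the norm is $\partial(h)=\{h/|h|\}$ for $h\neq0$, and $\partial(0)=\mathbb B$.

A list of $M$-row matrices *has limit* $(x_1,\dots,x_k)$ if the empirical law of its rows converges in probability to the law of $(x_1,\dots,x_k)$, weakly and with second moments. "With high probability" (w.h.p.) means with probability tending to one.

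## III. THE TWO-STAGE SCHEME

### A. Algorithm

Fix $0\le w_c\le w\le1$ and list sizes with $s/M\to\varepsilon$ and $s_c/M\to\varepsilon_c\in[0,\varepsilon]$. We study the scheme of [1] in the following form.

*Stage I.* For each user, let $\hat Z_i$ be any solution of

$$\text{(P1)}\qquad \min_Z\ \sum_j|Z_j|\quad\text{subject to } XZ=Y_i .$$

User $i$ votes for the set $\hat S_i$ of the $s$ largest rows of $\hat Z_i$. The set $\hat S_c$ consists of the $s_c$ indices with the most votes. Ties in the vote are broken by independent uniform variables $\omega_j\in(0,1)$.

*Stage II.* Put $w_{ij}=w_c$ on $\hat S_c$, $w_{ij}=w$ on $\hat S_i\setminus\hat S_c$, and $w_{ij}=1$ elsewhere. Solve

$$\text{(P2)}\qquad \min_Z\ \sum_jw_{ij}|Z_j|\quad\text{subject to } XZ=Y_i .$$

### B. Discussions

1. Taking $s_c=0$ removes the vote and gives the single-user scheme.
2. A failed first stage reveals two facts about $X$. Its error lies in the kernel, and its dual certificate lies in the row space. A certificate for (P2) must be orthogonal to the former and may contain any multiple of the latter. Theorem 4.2 shows that these two corrections account for the whole effect of reusing the data.

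## IV. SHARP PERFORMANCE GUARANTEES

### A. The First Stage

Let $\xi_1,\dots,\xi_K$ be independent standard Gaussian rows, independent of the channel. We omit the user index where possible. The usual block ℓ₁ threshold [8], [9] is

$$\delta_1=\min_{\lambda\ge0}\mathbb E\operatorname{dist}^2(\xi,\lambda\partial(h))=\min_{\lambda\ge0}\big\{\varepsilon(1+\lambda^2)+(1-\varepsilon)\mathbb E(|\xi|-\lambda)_+^2\big\}. \tag{4.1}$$

For $\tau,\lambda>0$ define

$$g=\Pi\Big(\frac{h/\tau+\xi}{\lambda}\Big),\qquad e=\xi-\lambda g,\qquad z=h+\tau e. \tag{4.2}$$

Thus $z$ is the block soft threshold of $h+\tau\xi$, and $g\in\partial(z)$. We choose $(\tau,\lambda)$ for each user so that

$$\langle\xi,e\rangle=\|e\|^2=\delta. \tag{4.3}$$

In particular, $\langle e,g\rangle=0$. With $x=h/\tau+\xi$, Gaussian integration by parts gives

$$\langle\xi,e\rangle=\frac1d\,\mathbb E\Big[1+(d-1)\Big(1-\frac\lambda{|x|}\Big);\ |x|>\lambda\Big]. \tag{4.4}$$

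Hence $p:=\Pr(z\ne0)$ satisfies $p\ge\delta$, and $p<d\delta$ when $d\ge2$. Since $p>\varepsilon$, there is a unique $\theta_i>0$ with $\Pr(|z_i|>\theta_i)=\varepsilon$.

**Theorem 4.1:** Let Assumptions I–III hold. If $\delta>\delta_1$, then w.h.p. $H_i$ is the unique solution of (P1). If $\delta<\delta_1$, then (4.3) has exactly one solution, and $(H_i,\hat Z_i)_{i\le K}$ has limit $(h_i,z_i)_{i\le K}$. In this case the mean squared error per row tends to $\delta\tau_i^2$, and the fraction of the support contained in $\hat S_i$ tends to

$$\alpha_i=\Pr(|z_i|>\theta_i\mid h_i\neq0).$$

*Proof:* See Appendix B. ∎

### B. The Second Stage

Let $n=\sum_i1\{|z_i|>\theta_i\}$, and let $\omega$ be an independent uniform variable on $(0,1)$. Choose $\theta_c\ge1$ with $\Pr(n+\omega>\theta_c)=\varepsilon_c$, which is possible because $\Pr(n\ge1)\ge\varepsilon$. The limiting weight is

$$W_i=\begin{cases}w_c,& n+\omega>\theta_c,\\ w,& n+\omega\le\theta_c,\ |z_i|>\theta_i,\\ 1,&\text{otherwise.}\end{cases}$$

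With a further independent standard Gaussian row $\zeta$, define

$$D_i=\inf_{\beta\ge0,\ \rho\in\mathbb R}\ \sup_{\mu\in\mathbb R}\ \Big\{\mathbb E\operatorname{dist}^2\big(\zeta+\rho g_i+\mu e_i,\ \beta W_i\,\partial(h_i)\big)-\delta\mu^2\Big\}. \tag{4.5}$$

**Theorem 4.2:** Let Assumptions I–III hold with $\delta<\delta_1$.

1. If $D_i<\delta$, then w.h.p. $H_i$ is the unique solution of (P2).
2. If $D_i>\delta$, there is $c>0$ such that w.h.p. every solution $Z$ of (P2) satisfies $\|Z-H_i\|_F^2\ge cM$.

*Proof:* See Appendix C. ∎

*Remarks:*

1. Setting $\rho=\mu=0$ gives the usual statistical dimension formula for weights independent of $X$.
2. The quantity $D_i$ depends on $\delta$ through Stage I. We do not decide the case $D_i=\delta$, or claim that equality occurs at only one $\delta$.
3. The scalar $\mu$ is a Lagrange multiplier. The square-integrable selections of $\beta W\partial(h)$ form a weakly compact convex set, so the minimax theorem gives

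$$D=\inf\big\{\|\zeta+\rho g-v\|^2:\ \beta\ge0,\ \rho\in\mathbb R,\ v\in\beta W\partial(h)\text{ a.s.},\ \langle v,e\rangle=0\big\}. \tag{4.6}$$

**Theorem 4.3:** Take $s_c=0$ and $w\in[0,1)$. There is $\delta_0\in(\varepsilon,\delta_1)$, depending only on $(\varepsilon,d,w)$, such that $D_i<\delta$ for every $\delta\in(\delta_0,\delta_1)$ and every amplitude law allowed by Assumptions II and III.

*Proof:* See Appendix D. ∎

The margin may be small, but it is positive even when all nonzero amplitudes are equal.

### C. Selection of the Weighting Coefficients

Problem (4.6) is jointly convex in $(\beta,\beta w,\beta w_c,\rho,v)$. For a given user and pilot ratio, minimizing $D_i$ over the weights is therefore a convex problem. Its structure becomes explicit for very sparse channels.

Fix $q\in[0,1]$ and $r\in(0,1)$, and put $\varepsilon_c=q\varepsilon$ and $\delta=r\delta_1$. An index is common to all users with probability $q\varepsilon$. Otherwise it belongs to each support independently with probability $(1-q)\varepsilon/(1-q\varepsilon)$. The nonzero amplitudes are i.i.d. copies of a fixed variable $a>0$ with a continuous distribution and finite second moment. Define $t$, $m$ and $\alpha$ by

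$$m=\min(a/t,1),\qquad \mathbb Em^2=r,\qquad \alpha=\Pr(a>t).$$

Let $B_k$ be binomial with parameters $(k,\alpha)$, and put

$$\pi=\frac{q\Pr(B_K\le1)}{q\Pr(B_K=1)+K(1-q\alpha)}.$$

As $\varepsilon\to0$, an index with zero, one, or at least two votes enters $\hat S_c$ with probability $0$, $\pi$, or $1$, respectively. This rule defines two random weights.

- $W_+$ is the weight of a true index. Its own user votes for it if $a>t$. Independently, it receives $B_{K-1}$ other votes with probability $q$, and none otherwise.
- $W_-$ is the weight of a false alarm in $\hat S_i$. It equals $w_c$ with probability $\pi$ and $w$ otherwise.

Finally, set

$$\gamma=\frac{\mathbb E[mW_+]}{r},\qquad \kappa=\mathbb EW_+^2+(1-\alpha)\,\mathbb E(\gamma-W_-)_+^2. \tag{4.7}$$

**Theorem 4.4:** In this model, for all sufficiently small $\varepsilon$, we have $D_i<\delta$ if $\kappa<r$, and $D_i>\delta$ if $\kappa>r$.

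*Proof:* See Appendix E. ∎

For weights independent of the pilots, the corresponding condition is $\mathbb EW_+^2<r$. The second term of $\kappa$ is the cost of reusing the measurements.

**Corollary 4.5:** Suppose that the fading is Rayleigh and $0<q<1$. For all sufficiently large $K$, there is an interval of ratios $r$ on which some choice $0=w_c<w<1$ has $\kappa<r$, while every choice with $w_c=w$ has $\kappa>r$.

*Proof:* See Appendix F. ∎

## V. NUMERICAL ILLUSTRATION

The following values are evaluations of (4.7), not simulations. Take complex Rayleigh fading with $N=1$ and $q=0$. Then $\alpha=e^{-t^2}$, $r=(1-\alpha)/t^2$, and

$$\gamma=\frac1r\Big(\frac1t\int_0^te^{-x^2}dx-\alpha(1-w)\Big),\qquad \kappa=\alpha w^2+(1-\alpha)\big[1+(\gamma-w)_+^2\big].$$

At $r=0.69$ and $w=0$, we find $\alpha\approx0.45$ and $\kappa\approx0.678$. The scheme succeeds with 31% fewer pilots than one stage needs, although most of its support estimate is wrong.

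At $r=0.67$, the minimum of $\kappa$ over $w$ is about $0.71$, so every weight fails. The independent-weight formula gives $0.58$ at $w=0$ and wrongly predicts success.

## VI. CONCLUSIONS

For noiseless Gaussian pilots, the dependence between the two stages is captured by the first-stage error and dual certificate. This gives a sharp recovery criterion, a gain that is uniform over amplitude laws, and a setting in which three weight levels are provably better than two. Noise, Bernoulli pilots and correlated receive antennas are not covered.

## APPENDIX

For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. We write $U\approx U'$ if $\|U-U'\|_F=o(\sqrt M)$, and $U\cdot U'=\sum_jU_j\cdot U'_j$. Let $P$ be the orthogonal projection onto $\ker X$. A matrix is *nearly in the kernel* if $PU\approx U$, and *nearly in the row space* if $PU\approx0$.

### A. Two Lemmas

W.h.p., $\|X\|\le3$ and $\sigma_{\min}(X^*)$ is bounded away from zero.

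**Lemma A.1:** For each $\delta'<\delta$ there is $c>0$ such that w.h.p., for all $|I|\le\delta'M$, we have $\sigma_{\min}(X_I)\ge c$ and

$$\sum_{j\notin I}|\Delta_j|\ge c\sqrt M\,\|\Delta\|_F\quad\text{whenever }X\Delta=0. \tag{A.1}$$

*Proof:* Let $k=\dim_{\mathbb R}\mathbb F$. The unit sphere of $\mathbb F^I$ has a $\varrho$-net of size at most $(3/\varrho)^{k|I|}$. Each fixed unit vector satisfies $\Pr(\|Xv\|\le4\varrho)\le(C\varrho)^{kT}$. For small $\varrho$, a union bound over the nets and the $2^M$ sets proves the first claim.

For the second, choose $\delta'<\delta''<\delta$, and enlarge $I$ to $I'$ by the $\lfloor(\delta''-\delta')M\rfloor$ largest remaining rows. Then

$$\|\Delta_{(I')^c}\|_F\le CM^{-1/2}\sum_{j\notin I}|\Delta_j|.$$

The first claim for $\delta''$ and $X\Delta=0$ give $\|\Delta_{I'}\|_F\le C\|\Delta_{(I')^c}\|_F$. ∎

Let $b$ consist of $(a_i,u_i,1\{a_i>0\})_{i\le K}$, the variable $\omega$, and an auxiliary standard Gaussian row $\zeta_0$. Let $B$ be the corresponding array of $M$ i.i.d. rows.

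Call a row-valued function *admissible* if it is almost everywhere continuous, has at most linear growth, and commutes with the simultaneous action of $O(d)$ on its vector arguments. Applying such a function row by row preserves limits. If $(x,y)$ has an $O(d)$-invariant law, then

$$\mathbb E[x^*y]=\langle x,y\rangle I_N/N. \tag{A.2}$$

**Lemma A.2:** Let $\xi_1,\dots,\xi_L$ be independent standard Gaussian rows, independent of $b$. Let $f_l(b,\xi_1,\dots,\xi_l)$ be admissible functions with the following properties.

(i) As a function of $\xi_l$, $f_l$ is Lipschitz with a symmetric Jacobian between $0$ and $I$, and it is not almost surely linear.

(ii) $\langle f_l,f_k\rangle=\langle f_l,\xi_k\rangle=\delta\,1\{l=k\}$.

Then there are matrices $\Xi_l$ such that $(B,\Xi)$ has limit $(b,\xi)$ and $P\Xi_l\approx f_l(B,\Xi)$ for every $l$.

*Proof:* Put

$$\chi=\sqrt{\delta(1-\delta)},\qquad J=\frac{P-(1-\delta)I}{\chi},\qquad \phi_l=\frac{f_l-\delta\xi_l}{\chi}.$$

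The $\phi_l$ are orthonormal and orthogonal to all $\xi_k$. Integration by parts gives $\mathbb E\operatorname{tr}\nabla_{\xi_l}f_l=d\delta$, so (i) implies

$$d^{-1}\mathbb E\|\nabla_{\xi_l}\phi_l\|_F^2\le1. \tag{A.3}$$

*Step 1: an iteration.* Start from $\Xi^0$ with independent Gaussian rows. We construct $\Xi_l^{k+1}\approx J\phi_l(B,\Xi^k)$ whose limits are jointly Gaussian, independent of $b$, and satisfy

$$\langle\xi_l^{k+1},\xi_{l'}^{k'+1}\rangle=\langle\phi_l(b,\xi^k),\phi_{l'}(b,\xi^{k'})\rangle. \tag{A.4}$$

In particular, every $\xi^k$ has the law of $\xi$.

We treat the inputs one at a time and maintain pairs $(U_j,JU_j)$ with limits $(y_j,x_j)$. The $x_j$ are independent standard Gaussian rows, independent of $(b,\xi^0)$. Together, the $y_j$ and $x_j$ are orthonormal.

The limit $y=\phi_l(b,\xi^k)$ of a new input is orthogonal to every $x_j$, because $\mathbb E[x_j\mid b,\xi^k]$ is a linear combination of the components of $\xi^k$. Write $y=\sum_jc_jy_j+y^\perp$, with $y^\perp$ orthogonal to the $y_j$. If $y^\perp=0$, output $\sum_jc_jJU_j$ without using $P$ again.

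Otherwise, project the input off the columns of all $U_j$ and $JU_j$, divide by $\|y^\perp\|$, and call the result $U$. By (A.2), its limit is $y^\perp/\|y^\perp\|$. The span of the earlier columns is $P$-invariant. Conditionally on the past, $P$ is a uniformly distributed projection on its complement, with rank $M-T-O(1)$.

Consequently $U^*PU/M\to(1-\delta)I_N/N$. The part of $PU$ orthogonal to $U$ has limiting normalized Gram matrix $\chi^2I_N/N$, and is rotation invariant in a subspace of bounded codimension. Hence

$$PU\approx(1-\delta)U+\chi\Gamma,$$

where $\Gamma$ has fresh i.i.d. standard Gaussian rows. Thus $JU\approx\Gamma$. Add this pair to the list and output $\sum_jc_jJU_j+\|y^\perp\|JU$. The linear map $y_j\mapsto x_j$ is an isometry, which proves (A.4).

*Step 2: convergence.* We show by induction on $l$ that $r_k=\langle\xi_l^k,\xi_l^{k+1}\rangle\to1$. By the induction hypothesis, the earlier components at consecutive times differ by $o(1)$ in $L^2$. Their correlations with the $l$-th component at either time therefore tend to zero. It follows that

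$$r_{k+1}=\psi(r_k)+o(1).$$

Here $\psi(r)$ is the inner product of two copies of $\phi_l$ whose last arguments have correlation $r$ and whose other arguments coincide. The required continuity in the covariance follows by approximating $\phi_l$ in $L^2$ by bounded Lipschitz functions, since the marginal laws are fixed.

The Hermite expansion gives $\psi(r)=\sum_{j\ge0}A_jr^j$, with $A_j\ge0$ and $\sum A_j=1$. By (A.3), $\sum jA_j\le1$, and by nonlinearity, $A_1<1$. Since $1-r^j<j(1-r)$ for $j\ge2$ and $-1\le r<1$, we obtain $\psi(r)>r$ on $[-1,1)$. The gap is bounded below on each $[-1,r_*]$ with $r_*<1$, so $r_k\to1$.

Letting $k$ grow slowly with $M$ gives $\Xi_l\approx J\Phi_l$, where $\Phi_l=\phi_l(B,\Xi)$. Finally,

$$f_l(B,\Xi)=\chi\Phi_l+\delta\Xi_l\approx(\delta/\chi)P\Phi_l\approx P\Xi_l.\qquad∎$$

### B. Proof of Theorem 4.1

The case $\delta>\delta_1$ is treated at the end of Appendix C. Let $\delta<\delta_1$.

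*Step 1: solving (4.3).* Allow $1/\tau$ to range over $[0,\infty]$. At $1/\tau=\infty$, $g$ is the projection of $\xi/\lambda$ onto $\partial(h)$. By (4.4), $\langle\xi,e\rangle$ decreases strictly in $\lambda$, from $1$ to a limit at most $\varepsilon$. So the equation $\langle\xi,e\rangle=\delta$ defines $\lambda$ continuously in $1/\tau$.

At $1/\tau=0$ we have $\|e\|^2=\delta-\lambda\mathbb E|e|<\delta$. At $1/\tau=\infty$ we have $\|e\|^2\ge\delta_1>\delta$. A solution therefore exists.

*Step 2: an approximate minimizer.* The functions $f_i=e_i$ satisfy Lemma A.2. They are nonlinear because $g_i$ is bounded and nonzero. Orthogonality between users follows by changing the sign of one pair $(u_i,\xi_i)$.

Fix a user, and let $E,G,Z$ be the matrices obtained from (4.2). Then $E$ is nearly in the kernel and $G$ is nearly in the row space. We show, for any matrices with these properties and this limit, that

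$$\hat Z\approx Z. \tag{B.1}$$

Optimality and (A.1) give $\|\hat Z-H\|_F=O(\sqrt M)$. Comparison with the feasible point $H+\tau PE$ gives $\sum|\hat Z_j|\le\sum|Z_j|+o(M)$. The matrix $\Delta=\hat Z-Z$ is nearly in the kernel, so $G\cdot\Delta=o(M)$. Hence

$$\sum_j\big(|\hat Z_j|-G_j\cdot\hat Z_j\big)=o(M). \tag{B.2}$$

*Step 3: the case $d\ge2$.* Let $I=\{j:Z_j\ne0\}$, so $|I|/M\to p<d\delta$. The terms of (B.2) are nonnegative.

On $I$, the squared component of $\hat Z_j$ orthogonal to $G_j$ is at most $2|\hat Z_j|$ times the $j$-th term. Off $I$, that term is at least $(1-|G_j|)|\hat Z_j|$, and $\Pr(z=0,|g|=1)=0$. After changing $\Delta$ by $o(\sqrt M)$, we may therefore assume that, for some set $I'$ of size $o(M)$,

$$\Delta_j\in\mathbb RG_j\ \text{ on } I\setminus I',\qquad \Delta_j=0\ \text{ off } I\cup I'. \tag{B.3}$$

Suppose $\|\Delta\|_F\ge c_0\sqrt M$. We first show that $\sigma_{\min}[E,\Delta]\ge c_1\sqrt M$ for a constant $c_1>0$. Otherwise, take a unit vector $(x,y)\in\mathbb F^{2N}$ with $\|Ex+\Delta y\|<c_1\sqrt M$.

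Off $I\cup I'$, the normalized Gram matrix of $E$ tends to a positive multiple of $I_N$, because $\Pr(h\ne0,z=0)>0$. Thus $|x|\le Cc_1$. For small $c_1$, it follows that $|y|\ge1/2$ and $\|\Delta y\|\le Cc_1\sqrt M$.

Conditionally on $z\ne0$, $g$ is uniform on the sphere. A finite net of vectors $y$ shows that, for some $c_2>0$, at most $\delta M/4$ rows of $I$ have $|G_jy|\le c_2|y|$, uniformly in $y\ne0$. By (B.3), $\Delta$ is then within $Cc_1\sqrt M$ of a matrix with at most $\delta M/2$ nonzero rows. Lemma A.1 and $X\Delta\approx0$ give $\|\Delta\|_F\le Cc_1\sqrt M$, a contradiction for small $c_1$.

Next add to $I'$ the rows with $|\Delta_j|>C_1$. For a large constant $C_1$, we still have $|I|+d|I'|\le p'M$ with $p'<d\delta$. Also $G\approx X^*\Lambda$, where $\|\Lambda\|_F\le C\sqrt M$ and $\sigma_{\min}(\Lambda)\ge c\sqrt M$.

Condition on $H$, and consider all configurations $(I,I',\Xi,\Lambda,\Delta)$ that satisfy (B.3), the stated bounds, and $\|\Xi\|_F,\|\Delta\|_F\le C\sqrt M$. The matrices $E$ and $G$ are Lipschitz functions of $\Xi$. These configurations therefore have a net of mesh $\varrho\sqrt M$ and size at most

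$$4^M(C/\varrho)^{dM+dT+p'M}.$$

For a fixed configuration, let $P_\Lambda$ project onto the columns of $\Lambda$. The Gaussian matrices $X^*\Lambda$ and $(I-P_\Lambda)X[E,\Delta]$ are independent. Their covariances are bounded below on spaces of real dimensions $dM$ and $2d(T-N)$. Hence

$$\Pr\big(\|X^*\Lambda-G\|_F+\|X[E,\Delta]\|_F\le C\varrho\sqrt M\big)\le(C'\varrho)^{dM+2d(T-N)}.$$

The constants do not depend on $\varrho$. The union bound is at most $C^M\varrho^{dT-p'M-2dN}$, which tends to zero for small fixed $\varrho$. Our configuration has $X^*\Lambda\approx G$ and $X[E,\Delta]\approx0$, so it is excluded w.h.p. This proves (B.1).

*Step 4: the case $d=1$.* We use Gordon's inequality [18], [19] in the following form. For compact $\mathcal S\subset\mathbb R^M$ and independent vectors $\Xi'\sim\mathcal N(0,I_M)$, $\Gamma\sim\mathcal N(0,I_T)$,

$$\Pr(\mathcal S\cap\ker X\ne\emptyset)\le2\Pr\big(\exists U\in\mathcal S:\ \Xi'\cdot U\ge\|\Gamma\|\|U\|\big).$$

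Given $H$, let $\mathcal S$ consist of the vectors satisfying

$$\|U\|\le C\sqrt M,\qquad \big|\|U\|/\sqrt M-\sqrt\delta\big|\ge c_0,\qquad \|H+\tau U\|_1\le M(\mathbb E|z|+\eta).$$

Compute $E',G'$ from $(H,\Xi')$ by (4.2). If $U$ realizes the event on the right, put $V=H+\tau U$. From $\Xi'=E'+\lambda G'$ and (4.3),

$$\sum_j(|V_j|-G'_jV_j)+\frac\tau\lambda\big(\|E'\|\|U\|-E'\cdot U\big)\le(\eta+o(1))M.$$

Both terms are nonnegative. The second puts $U$ within $O(\sqrt{\eta M})$ of $kE'$, where $k=\|U\|/\|E'\|$. At $kE'$, the first term is at least

$$M\,|1-k|\ \mathbb E\big[|h|(1-|g|);z=0\big]-o(M).$$

The expectation is positive and $k$ is bounded away from $1$. This is impossible for small $\eta$.

Thus $(\hat Z-H)/\tau$, $PE$ and their midpoint all have norm $\sqrt{\delta M}+o(\sqrt M)$. The parallelogram identity gives (B.1).

The stated limits follow from (B.1). They determine $\tau$, and Step 1 then determines $\lambda$. ∎

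### C. Proof of Theorem 4.2

Fix a user. By (B.1) and the absence of atoms at the thresholds, the actual weights agree with the row-wise values of $W$ outside $o(M)$ rows.

*Step 1: perturbed problems.* For $\eta\ge0$, put $\mathcal B_\eta=W\partial(h)+\eta\mathbb B$. For $-1<\eta<0$, put $\mathcal B_\eta=W\partial(h)$ if $h\ne0$, and $\mathcal B_\eta=(1+\eta)W\mathbb B$ if $h=0$. Define

$$\mathcal C_\eta=\{\beta v-\rho g:\beta\ge0,\ \rho\in\mathbb R,\ v\in\mathcal B_\eta\text{ a.s.}\},\qquad D(\eta)=\inf_{R\in\mathcal C_\eta,\ R\perp e}\|\zeta-R\|^2.$$

Then $D(0)=D$. The event $\{h\neq0,\ z_1=\dots=z_K=0\}$ has positive probability. On it, $W=1$, and $g$ has a density given $h$. Hence $\|\beta v-\rho g\|\ge c(\beta+|\rho|)$ for all small $|\eta|$. By weak compactness, the infimum is attained and $D(\eta)\to D$ as $\eta\downarrow0$.

Call $\eta$ *regular* if $\langle v,e\rangle$ takes both strict signs as $v$ ranges over the selections of $\mathcal B_\eta$. The constraint $R\perp e$ then has a Lagrange multiplier $\mu$, and the optimizer $R=\beta v-\rho g$ is the projection of $\zeta+\mu e$ onto $\mathcal C_\eta$. With $Q=\zeta+\mu e-R$, this gives

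$$\langle Q,R\rangle=\langle Q,g\rangle=0,\qquad\langle Q,v'\rangle\le0\quad\text{for all }v'\in\mathcal B_\eta. \tag{C.1}$$

Moreover, $\beta v$ is the pointwise projection of $\zeta+\mu e+\rho g$ onto $\beta\mathcal B_\eta$. So $R$ and $\zeta-R$ are admissible, with symmetric Jacobians in $\zeta$ between $0$ and $I$.

Both are orthogonal to $e$ and $g$. They are also orthogonal to $e_k,g_k$ for every other user, by changing the sign of $(u_k,\xi_k)$. Finally,

$$\langle\zeta,R\rangle=\|R\|^2=1-D(\eta),\qquad\langle\zeta,\zeta-R\rangle=\|\zeta-R\|^2=D(\eta).$$

*Step 2: realization.* Let $\eta$ be regular. Write $\zeta=\sqrt\nu\,\xi_{K+1}+\sqrt{1-\nu}\,\zeta_0$, and extend the family $f_i=e_i$ as follows:

$$\begin{aligned}D(\eta)>\delta:&\quad\nu=\frac{\delta}{D(\eta)},&f_{K+1}&=\sqrt\nu\,(\zeta-R);\\ D(\eta)<\delta:&\quad\nu=\frac{1-\delta}{1-D(\eta)},&f_{K+1}&=\xi_{K+1}-\sqrt\nu\,R.\end{aligned}$$

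In both cases $0<\nu<1$. Step 1 gives condition (ii) of Lemma A.2 and the Jacobian bound. Also $\langle f_{K+1},\zeta_0\rangle\neq0$, so $f_{K+1}$ is not linear in $\xi_{K+1}$.

The lemma yields matrices with the joint limit described above, and (B.1) applies to them. In the first case, the matrix corresponding to $Q$ is nearly in the kernel. In the second, the matrix corresponding to $\beta v=R+\rho g$ is nearly in the row space.

*Step 3: success.* Suppose $D<\delta$, and take an optimizer at $\eta=0$. It has $\beta>0$, since $D<1$.

If $0$ were not regular, $v$ would maximize or minimize $\langle\cdot,e\rangle$ over $\mathcal B_0$. This fixes $v$ on $\{h=0,z\ne0\}$. Then $v$ would not depend on $\zeta$ anywhere on $\{z\neq0\}$, giving $D\ge p\ge\delta$. So $0$ is regular. The same independence argument gives

$$\Pr(h\ne0\text{ or }W=0)\le D<\delta. \tag{C.2}$$

Choose selections $v^\pm$ whose inner products with $e$ have opposite signs. Shrink $v$ and $v^\pm$ off the support by the factor $1+\eta$, with $\eta<0$ small. Mixing the shrunken $v$ with an $O(|\eta|)$ fraction of one shrunken $v^\pm$ restores orthogonality to $e$. Thus some regular $\eta<0$ has $D(\eta)<\delta$. Its optimizer again has $\beta>0$.

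Step 2 gives a matrix $V$, nearly in the row space, with rows in $\mathcal B_\eta$. After changing $o(M)$ bounded rows, this holds for the actual weights. Let $I$ be the set of rows with $H_j\ne0$ or zero weight, and let $w_0$ be the least positive member of $\{w_c,w,1\}$. For all $\Delta$ with $X\Delta=0$, (A.1) and (C.2) give

$$\sum_jw_{ij}(|H_j+\Delta_j|-|H_j|)\ge V\cdot\Delta+|\eta|w_0\sum_{j\notin I}|\Delta_j|\ge(c-o(1))\sqrt M\|\Delta\|_F.$$

So $H$ is the unique minimizer.

*Step 4: failure.* Suppose $D>\delta$. The derivative of $\mathbb E[W|\cdot|]$ at $h$ in a direction $Q$ is $\Psi(Q)=\sup_{v\in\mathcal B_0}\langle v,Q\rangle$. If $\Psi(e)<0$ or $\Psi(-e)<0$, take $Q=\pm e$ accordingly.

Otherwise every $\eta>0$ is regular. Choose a small one with $D(\eta)>\delta$, and take $Q$ from Step 1. Then $\langle Q,\zeta\rangle=D(\eta)>0$, and (C.1) gives $\Psi(Q)\le-\eta\mathbb E|Q|<0$.

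In either case, $\mathbb E[W(|h+tQ|-|h|)]<0$ for some $t>0$, and $Q$ is realized nearly in the kernel. Projecting onto the kernel gives a feasible point whose objective is at least $cM$ below that of $H$. The objective is $\sqrt M$-Lipschitz, so every minimizer is at distance at least $c\sqrt M$ from $H$.

Finally, let $\delta>\delta_1$. Take $W=1$ and omit $e$, $g$ and the constraint. Then $D(0)=\delta_1$, no multiplier is needed, and Steps 1–3, with $L=1$ in Lemma A.2, prove the first assertion of Theorem 4.1. ∎

### D. Proof of Theorem 4.3

Consider any sequence $\delta\uparrow\delta_1$, with arbitrary amplitude laws along it. It suffices to show $\limsup D<\delta_1$.

Let $\lambda_*>0$ attain (4.1), and let $g_*$ be the projection of $\xi/\lambda_*$ onto $\partial(h)$. Monotonicity of the subdifferential gives $\langle g_*,e\rangle\le\langle g,e\rangle=0$. Therefore

$$\|\lambda g-\lambda_*g_*\|^2=\|(\xi-\lambda_*g_*)-e\|^2\le\delta_1-\delta\to0. \tag{D.1}$$

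If $0<|h|/\tau\le\ell$ and $\xi\cdot u<-\ell$, then $g\cdot u<0$ and $g_*=u$, so $|\lambda g-\lambda_*g_*|\ge\lambda_*$. By (D.1), $\Pr(0<|h|/\tau\le\ell)\to0$ for each fixed $\ell$. Also $\lambda$ is bounded, because $\delta\le p\le\varepsilon+\Pr(|\xi|>\lambda)$.

Thus $|z|/\tau\to\infty$ in probability on the support, while $|z|/\tau\le|\xi|$ off it. The events $\{|z|>\theta\}$ and $\{h\neq0\}$ consequently differ with probability $o(1)$.

Fix $\beta$, and put $\varrho=(1-w)\beta/2$. Where the two events agree, define

$$v=\beta wg_*+1\{h=0\}\big(\varrho\,\Pi(\zeta/\varrho)+t\,e/|e|\big),\qquad|t|\le\varrho,$$

with $0/0=0$. Elsewhere put $v=\beta Wg_*$. Then $v\in\beta W\partial(h)$, and (D.1) gives

$$\langle v,e\rangle=t(1-\varepsilon)\mathbb E(|\xi|-\lambda_*)_++o(1).$$

Some $t=o(1)$ makes this zero. Taking $\rho=\beta w\lambda/\lambda_*$ in (4.6), we obtain

$$\limsup D\le\varepsilon+(1-\varepsilon)\mathbb E(|\zeta|-\varrho)_+^2.$$

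For large $\beta$ this is less than $\delta_1$. ∎

### E. Proof of Theorem 4.4

All limits here are as $\varepsilon\to0$.

*Step 1: the first stage.* Gaussian tail estimates in (4.1) give $\delta_1\sim(2/d)\varepsilon\log(1/\varepsilon)$. The support contributes at most $\varepsilon=o(\delta)$ to (4.4), so $\mathbb E[|\xi|(|\xi|-\lambda)_+]\sim\delta$. It follows that

$$\lambda^2\sim\tfrac2d\log\tfrac1\varepsilon,\qquad\delta\sim r\varepsilon\lambda^2,\qquad\mathbb E[|e|^2;h=0]=o(\delta). \tag{E.1}$$

Now $\|e\|^2=\delta$ gives $\mathbb E[|g|^2\mid h\ne0]\to r$. Hence $\lambda\tau\to t$, and $g-mu\to0$ in conditional mean square on the support.

Also $\theta\to0$. Otherwise, along a subsequence, the selected indices would have probability at most $(\alpha+o(1))\varepsilon<\varepsilon$. So a true index is selected in the limit exactly when $a>t$, and false alarms have probability $(1-\alpha+o(1))\varepsilon$.

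Indices that are not common and receive two or more votes have probability $O(\varepsilon^2)$. Counting the single votes gives $\pi$ and the laws of $W_\pm$.

*Step 2: three estimates.* Write $\beta=k\lambda$ and $\rho=k'\lambda$, with $k,k'$ bounded. For $v\in\beta W\partial(h)$, put $x=\zeta+\rho g-v$. Since $|g|=1$ on false alarms,

$$\mathbb E[|x|^2;h\ne0]=\varepsilon\lambda^2\big(\mathbb E(k'm-kW_+)^2+o(1)\big), \tag{E.2}$$

$$\mathbb E[|x|^2;h=0,|z|>\theta]\ge\varepsilon\lambda^2\big((1-\alpha)\mathbb E(|k'|-kW_-)_+^2+o(1)\big). \tag{E.3}$$

Equality holds in (E.3) when $v$ is the projection of $\zeta+\rho g$. If $\|x\|^2=O(\delta)$, then (E.1) makes the contribution of $\{h=0\}$ to $\langle x,e\rangle$ equal to $o(\delta)$. Thus

$$\langle v,e\rangle=-\langle x,e\rangle=\delta\big(k'-k\gamma+o(1)\big). \tag{E.4}$$

*Step 3: necessity.* Suppose $D\le\delta$ along a sequence, and take optimizers in (4.6). The variables $m$ and $W_+$ are linearly independent: on the event of no votes, $W_+=1$ and $m$ is not constant. The cost on the support therefore bounds $k$ and $k'$. Pass to limits. By (E.4), $k'=k\gamma$.

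We claim $k^2\ge1+k'^2$. If not, choose $y,y'\ge0$ with $y^2+y'^2<1$ and $y'+k'y>k$. Fix a unit row $u_0$. The event

$$h=0,\qquad|\xi-y\lambda u_0|\le1,\qquad|\zeta-y'\lambda u_0|\le1$$

has probability $\varepsilon^{y^2+y'^2+o(1)}\gg\delta$. On it, $g=\xi/\lambda$ and $|v|\le\beta$, so eventually $|x|\ge1$. This contradicts $D\le\delta$.

Hence $k^2(1-\gamma^2)\ge1$. Adding (E.2) and (E.3) gives $k^2(\kappa-r\gamma^2)\le r$. Together these imply $\kappa\le r$.

*Step 4: sufficiency.* Suppose $\kappa<r$. By Cauchy–Schwarz, $\gamma^2\le\mathbb EW_+^2/r<1$. Choose $k$ with

$$k^2(1-\gamma^2)>1,\qquad k^2(\kappa-r\gamma^2)<r.$$

For $k'$ near $k\gamma$, let $v$ be the projection of $\zeta+\rho g$ onto $\beta W\partial(h)$.

Off the support, $g$ is a radial contraction of $\xi/\lambda$. Since $\zeta$ is symmetric, convexity bounds the cost of $\{h=0,W=1\}$ by

$$\mathbb E(|\zeta+k'\xi|-k\lambda)_+^2=\varepsilon^{k^2/(1+k'^2)+o(1)}=o(\varepsilon).$$

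The rows not yet counted have $h=0$ and a vote from another user. Such a vote has probability $O(\varepsilon)$ and is independent of $(\xi,\zeta)$. There $|x|\le|\zeta|+|k'||\xi|$, so these rows cost $O(\varepsilon)$.

By (E.4) and continuity, some $k'=k\gamma+o(1)$ gives $\langle v,e\rangle=0$. The total cost is then

$$\varepsilon\lambda^2\big(k^2(\kappa-r\gamma^2)+o(1)\big)<\delta.\qquad∎$$

### F. Proof of Corollary 4.5

For Rayleigh fading, $0<\alpha<r$. As $K\to\infty$, we have $\pi\to0$, and a common index enters $\hat S_c$ with probability tending to one. Uniformly in the weights and on compact intervals of $r$, the quantities in (4.7) tend to

$$\kappa_\infty=qw_c^2+(1-q)(\alpha w^2+1-\alpha)+(1-\alpha)(\gamma_\infty-w)_+^2,$$

$$\gamma_\infty=\frac{qw_c\,\mathbb Em+(1-q)\big(\alpha w+\mathbb E[m;a<t]\big)}{r}.$$

Let $r_2$ be the least $r$ at which some pair with $w_c=w$ has $\kappa_\infty\le r$. It lies in $(0,1)$, because $\kappa_\infty\ge(1-q)(1-r)$, while $\kappa_\infty(0,0)\to0$ as $r\to1$.

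Take such a pair at $r_2$. If $w>0$, lowering $w_c$ to zero strictly decreases $\kappa_\infty$. If $w=0$, then

$$\partial_w\kappa_\infty(0,0)=2(1-\alpha)\gamma_\infty\Big(\frac{(1-q)\alpha}{r_2}-1\Big)<0.$$

In both cases, continuity gives a pair $0=w_c<w<1$ with $\kappa_\infty<r_2$. The inequality $\kappa_\infty<r$ persists on a compact interval just below $r_2$. On that interval every equal pair has $\kappa_\infty>r$. Uniform convergence transfers both inequalities to all large $K$. ∎
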